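# The Critical Batch Size of Deterministic Incremental Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods minimize a known convex function plus $m$ sub-functions, each given by its own first-order oracle. An incremental method saves work by evaluating only $k$ sub-functions per iteration, at the risk of needing more iterations. We determine this trade-off for convex Lipschitz sub-functions that each depend on $d$ known linear forms of a bounded variable. The methods considered are deterministic and call each oracle at most once per iteration, at a point of their choice. Work done by the master program is not counted. Let $k^*=\max\{1,\sqrt m/d^{1/4}\}$. We give a method that reaches accuracy $\varepsilon$ in $md/\min\{k,k^*\}$ iterations, up to factors logarithmic in $m$, $d$ and $1/\varepsilon$. No method in this class improves the bound by a power of $d$ when $d$ is large, $m$ is at most polynomial in $d$, $\varepsilon\le d^{-2}$, and $md$ variables are allowed. In that range, and with logarithmic accuracy factors set aside, evaluating $k^*$ sub-functions per iteration is essentially as fast in the worst case as evaluating all of them.

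**Keywords:** Non-smooth optimization, Incremental methods, Price decomposition, Oracle complexity

## 1 Introduction

We consider convex problems of the form

$$\min_{x\in\mathbb R^N} f(x):=h(x)+\sum_{i=1}^m f^i(A_ix),\tag{1}$$

where $h$ and the linear maps $A_i:\mathbb R^N\to\mathbb R^d$ are known, and each evaluation of a sub-function $f^i$ is expensive. Emiel and Sagastizábal [1] proposed to evaluate only some of the sub-functions at each iteration of a bundle method, and to use models for the others. They proved asymptotic convergence results and reported savings on an energy planning problem. The choice of the sub-functions to evaluate was left for future work. Behind it lies a quantitative question: how many evaluations can be skipped before the number of iterations must grow?

Later incremental methods abandon trial points early [2], maintain upper models [3], solve sub-problems by batches [4], or run asynchronously [5]. These works do not determine the trade-off.

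The closest complexity result is due to Dong, Jiang, Lee, Padmanabhan and Ye [6]; see also [7]. For sub-functions of $d$ coordinates each, they need $O(md\log(md/\varepsilon))$ oracle calls, which is nearly optimal. Their calls are made one after the other, so this corresponds to $k=1$. Interior-point methods [8] need only about $\sqrt{md}$ Newton steps, but estimating the barrier derivatives takes many calls. The total quoted in [6] for a robust variant is about $md^{3.5}$. Lower bounds on parallel rounds are known for a single oracle [9, 10, 11], and on Dantzig–Wolfe iterations for packing problems [12].

We give upper and lower bounds that match in all three parameters $m$, $d$ and $k$, for deterministic methods and in the range stated in Theorem 2. With full evaluation, the worst-case number of iterations is essentially $\min\{md,\ d^{5/4}\sqrt m\}$. One method attains this number while making only about $md$ oracle calls in total.

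Several ingredients are borrowed. Inner and outer models measured by volumes come from [6], primal-dual potentials from [13], the entropic barrier from [14], and exponential weighting of the worst blocks from robust interior-point methods [15]. The lower bound uses a hidden chain and a wall, as in [9, 11], and polynomial designs, as in [16]. Two things appear to be new. The first is the potential of Section 4, whose query points come from Grothendieck's inequality. The second is the construction of Section 6.

Section 2 states the results. Sections 3 and 4 introduce the models and measure what one evaluation gains. The method and its analysis are in Section 5, and the lower bound is in Section 6.

## 2 Motivation and results: price decomposition with local coupling

When coupling constraints are relaxed with prices $x$, unit $i$ contributes the dual sub-function

$$f^i(y)=\max_{p\in\mathcal P^i}\{\langle y,p\rangle-\mathcal C^i(p)\}.$$

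If the unit appears in at most $d$ coupling constraints, $A_i$ selects their prices. The function $h$ collects the demand term, the bounds on prices and the easy units.

We assume throughout that:

- $h$ is proper, closed and convex, with bounded domain, and $|A_ix|\le1$ on this domain;
- each $f^i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz for the Euclidean norm $|\cdot|$;
- an oracle call at any $y\in\mathbb R^d$ returns $f^i(y)$ and an arbitrary subgradient.

In one *iteration*, a method selects at most $k\le m$ distinct sub-functions and one point for each, and then receives the answers. Different sub-functions may be evaluated at different points. Computations between iterations are free.

Let $\mathcal T(m,d,k,\varepsilon)$ be the least number of iterations in which a deterministic method can guarantee $f(x)\le f^{opt}+\varepsilon$. The worst case is taken over all such problems, with any $N$. Put

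$$k^*:=\max\{1,\ \sqrt m/d^{1/4}\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m,d,k$ and $\varepsilon\in(0,1]$,*

$$\mathcal T(m,d,k,\varepsilon)\le C\,\frac{md}{\min\{k,k^*\}}\,\log(2md)\,\log(2d)\,\log\frac{2m}{\varepsilon}.$$

**Theorem 2.** *For all $c\ge1$ and $\delta>0$ there is $d_0$ such that, for $d\ge d_0$, $k\le m\le d^c$ and $\varepsilon\le d^{-2}$,*

$$\mathcal T(m,d,k,\varepsilon)\ge \frac{md^{1-\delta}}{\min\{k,k^*\}}.$$

*This holds already for polyhedral $h$ and $f^i$, with $N=md$.*

So, in this range and for polynomially small $\varepsilon$, the speed-up is linear in $k$ up to $k^*$ and then stops, up to factors $d^{o(1)}$. If $d\ge m^2$, one evaluation per iteration is essentially as fast as $m$.

Theorem 2 makes no claim about problems with $N$ much smaller than $md$, such as the plant-wise decomposition in [1], where $N=d$.

## 3 Disaggregate models and their barriers

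Let $D=d+2$ and let $\mathbb B$ be the unit ball of $\mathbb R^D$. The dual of a cone $I$ is $I^*$, and $t_-=\max\{-t,0\}$. A cone is *proper* if it is closed, convex and pointed, with nonempty interior.

### 3.1 Upper and lower models as cones

We first evaluate every $f^i$ at $0$ and replace it by $\max\{f^i(y)-f^i(0),|y|-2\}$. On the unit ball this only subtracts a constant. Now $|y|-2\le f^i(y)\le|y|$ everywhere.

Write points of $\mathbb R^D$ as $(\tau,y,r)$, and let $C_i$ be the closed cone generated by $\{(1,y,r):r\ge f^i(y)\}$. We maintain proper cones $I_i\subset C_i$ and $J_i\subset C_i^*$, which represent the upper and lower models. They start from

$$I^0=\{\tau\ge0,\ r\ge|y|\},\qquad J^0=\{\tau\ge0,\ r+2\tau\ge|y|\}^*.$$

An evaluation at $y$, with subgradient $g$, adds two generators:

$$(1,y,f^i(y))\ \text{ to } I_i,\qquad a=(\langle g,y\rangle-f^i(y),-g,1)\ \text{ to } J_i.$$

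The updated cones are written $I_i^+,J_i^+$. To *probe* a point $Y=(\tau,y,r)$ with $\tau>0$ means to evaluate $f^i$ at $y/\tau$. Then $\langle a,Y\rangle=r-\tau f^i(y/\tau)$, so

$$\text{either } Y\in I_i^+\quad\text{or}\quad\langle a,Y\rangle<0.\tag{2}$$

A *primal-dual point* consists of $x\in\operatorname{dom}h$ and $(r_i,g_i,c_i)\in\mathbb R\times\mathbb R^d\times\mathbb R$ for each $i$. We associate with it

$$X_i=(1,A_ix,r_i),\qquad S_i=(-c_i,-g_i,1),\qquad \sigma_i=\langle X_i,S_i\rangle,\qquad \zeta=-\sum_iA_i^\top g_i,$$

and the duality gap

$$\Delta=h(x)+h^*(\zeta)+\sum_i(r_i-c_i)=\big[h(x)+h^*(\zeta)-\langle\zeta,x\rangle\big]+\sum_i\sigma_i.\tag{3}$$

Suppose that $X_i\in I_i$ and $S_i\in J_i$ for all $i$. Then $r_i\ge f^i(A_ix)$, and $c_i+\langle g_i,\cdot\rangle$ minorizes $f^i$. Hence $\Delta\ge f(x)-f^{opt}$. Moreover $\sigma_i\ge0$ and $\Delta\ge\sum_i\sigma_i$.

### 3.2 The barrier of an eroded cone

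For a proper cone $I$ and an invertible matrix $V$, let $K=\{Y:Y+V\mathbb B\subset I\}$ and

$$Z(P,V)=\int_Ke^{-\langle P,Y\rangle}dY,\qquad F_I(X,V)=\sup_P\{-\langle P,X\rangle-\log Z(P,V)\}.$$

For $t>0$, and for any proper cone $I^+\supset I$ and $v\in I^+$, the definition gives

$$F_I(tX,tV)=F_I(X,V)-D\log t,\qquad F_{I^+}(X+v,V)\le F_I(X,V).\tag{4}$$

**Lemma 1.** *The function $F_I$ is lower semicontinuous. It is finite exactly when $X\in\operatorname{int}K$, and it is differentiable there. At such a point there are a finite measure $\pi$ and a bounded measurable map $s$, with values in $I^*\setminus\{0\}$, such that:*

1. *$-\nabla_XF_I=\bar s:=\int s\,d\pi$.*
2. *The derivative of $F_I(X,V(\mathrm{Id}+tE))$ at $t=0$ is $\operatorname{tr}(E\Sigma)$, where*
$$\Sigma:=\int\frac{(V^\top s)(V^\top s)^\top}{|V^\top s|}\,d\pi.$$
3. *Let $I^+\supset I$ be proper and $v\in I^+$. If $\int\theta\langle v,s\rangle d\pi<0$ for some measurable $\theta$ with values in $[\frac12,\frac32]$, then $F_{I^+}(X,V)\le F_I(X,V)-c_0$, where $c_0=1/2500$.*

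*Proof.* The integral $Z$ is finite exactly for $P\in\operatorname{int}I^*$, so the densities $e^{-\langle P,Y\rangle}/Z$ on $K$ form a regular exponential family. By [17, Ch. 9], $F_I$ is finite exactly on $\operatorname{int}K$, and the supremum is attained at the unique $P$ for which $X$ is the mean. Below, $Y$ has this density.

Fix a unit vector $v_0\in\operatorname{int}I$. For $y\perp v_0$, put

$$\varphi(y,V)=\max\{|V^\top s|-\langle s,y\rangle:\ s\in I^*,\ \langle s,v_0\rangle=1\},\qquad z(y)=y+\varphi(y,V)v_0.$$

Then $K=\{z(y)+tv_0:y\perp v_0,\ t\ge0\}$. For almost every $y$ the maximizer $s=s(y)$ is unique, and it is an inner normal to $K$ at $z(y)$. Define $d\pi=e^{-\langle P,z(y)\rangle}dy/Z$. We have $Y=z(y)+tv_0$, where $y$ has law $\pi/\langle P,v_0\rangle$ and $t$ is an independent exponential variable of rate $\langle P,v_0\rangle$. Also

$$Z=\langle P,v_0\rangle^{-1}\int e^{-\langle P,z(y)\rangle}dy.$$

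The function $\varphi$ is Lipschitz in $V$, uniformly in $y$. Danskin's theorem and dominated convergence therefore show that $\log Z$ is continuously differentiable, with derivative $-\operatorname{tr}(E\Sigma)$ in the direction $VE$. This gives lower semicontinuity of $F_I$. Danskin's theorem, applied now to the supremum over $P$, gives differentiability, item 2, and $-\nabla_XF_I=P$.

For bounded Lipschitz $\psi$, the divergence theorem reads

$$\mathbb E\langle\nabla\psi(Y),v\rangle=\langle P,v\rangle\,\mathbb E\psi(Y)-\int\psi(z(y))\langle v,s\rangle\,d\pi.\tag{5}$$

Taking $\psi=1$ gives $P=\bar s$, which proves item 1.

For item 3, put $\nu=\int\langle v,s\rangle_-d\pi$. The hypothesis implies

$$\nu>0,\qquad \int|\langle v,s\rangle|d\pi\le4\nu,\qquad \langle P,v\rangle\le2\nu.$$

The function $G(T)=\Pr(Y+Tv\in K)$ is log-concave by Prékopa's theorem [18], and $G(0)=1$. The point $Y+Tv$ is outside $K$ whenever $t<T\langle v,s\rangle_-$. Hence $1-G(T)\ge T\nu-o(T)$ as $T\downarrow0$, and log-concavity gives $G(1/\nu)\le1/e$.

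Let $Z^+$ be the integral associated with $I^+$. Its domain contains both $K$ and $K+v/\nu$. For any $P'$, put $\xi=\langle P'-P,Y-X\rangle$, so that $\mathbb E\xi=0$. Then

$$\frac{e^{\langle P',X\rangle}Z^+(P',V)}{e^{\langle P,X\rangle}Z(P,V)}\ \ge\ \mathbb Ee^{-\xi}+e^{-\langle P',v\rangle/\nu}\,\mathbb E\big[e^{-\xi}\mathbf 1_{\{Y+v/\nu\notin K\}}\big].$$

It suffices to show that the right-hand side is at least $e^{c_0}$.

Suppose first that $\mathbb E|\xi|>1/10$. Jensen's inequality gives

$$\mathbb Ee^{-\xi}\ge\mathbb E[e^{-|\xi|}+|\xi|]\ge e^{-0.1}+0.1>1.004.$$

Otherwise, apply (5) to $\xi$ truncated to $[-\frac15,\frac15]$. Since $\Pr(|\xi|<\frac15)\ge\frac12$, we get $|\langle P'-P,v\rangle|\le16\nu/5$, and hence $\langle P',v\rangle\le6\nu$. Also $\Pr(\xi>1)\le1/20$ and $\mathbb Ee^{-\xi}\ge1$. The right-hand side is thus at least $1+e^{-7}(1-1/e-1/20)>1.0005$. □

## 4 Measuring the missing information

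This section concerns one sub-function, so we drop its index. Set

$$\ell=56+\lceil\log_2(mD^2)\rceil,\qquad p=D\ell,\qquad n=D+p,\qquad M=8p.$$

A *frame* consists of matrices $V,V'$ and a number $\mu>0$ with $V^\top V'=\mu\,\mathrm{Id}$, together with two vectors $u,u'$ of norm at most $1/2$. Its *cost* at $(X,S)$ is

$$b=F_I(X+Vu,V)+F_J(S+V'u',V')+\frac M2\big(|u|^2+|u'|^2\big)-p\log\mu.\tag{6}$$

A frame of finite cost certifies room around $X$ and $S$, in the shape of two mutually polar ellipsoids:

$$X+\tfrac12V\mathbb B\subset I,\qquad S+\tfrac12V'\mathbb B\subset J.\tag{7}$$

**Lemma 2.** *Let $\sigma=\langle X,S\rangle$. Every frame of finite cost satisfies*

$$b\ge-D\log(60\sigma)-p\log\mu\ge-n\log(60\sigma).$$

*Conversely, if (7) holds with $V^\top V'=\mu\,\mathrm{Id}$, then some frame has cost at most $n\log(32/\mu)$.*

*Proof.* Put $\hat X=X+Vu$, $\hat S=S+V'u'$ and $\hat\sigma=\langle\hat X,\hat S\rangle$. By (7), $2X-\hat X\in I$ and $2S-\hat S\in J$, so $\hat\sigma\le4\sigma$. For a unit vector $v$, averaging the two inequalities $\langle\hat X\pm Vv,\hat S\mp V'v\rangle\ge0$ gives $\mu\le\hat\sigma$.

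Choose $z_1,\dots,z_D$ in $\{z\in J^*:\langle\hat S,z\rangle=1\}$ with largest absolute determinant, and let $(z_l^*)$ be the dual basis. By Cramer's rule, $|\langle z_l^*,z\rangle|\le\langle\hat S,z\rangle$ on $J^*$. Therefore $s_l=\hat S+z_l^*$ belongs to $J\subset I^*$, and $\langle s_l,\hat X\rangle\le2\hat\sigma$.

Take $P=\sum_ls_l/\langle s_l,\hat X\rangle$, and bound $Z$ by the integral over the cone where all the $s_l$ are nonnegative. Do the same for $J$ with $P=\sum_lz_l$. This gives

$$F_I(\hat X,V)\ge-D-D\log(2\hat\sigma)+\log|\det(s_l)|,\qquad F_J(\hat S,V')\ge-D+\log|\det(z_l)|.$$

The product of the two absolute determinants is $D+1$. Since $8e^2<60$, the lower bounds follow.

For the converse, use $V/4$, $V'/4$ and $u=u'=0$. The first eroded cone contains $X+V\mathbb B/4$, so Jensen's inequality gives

$$F_I(X,V/4)\le-\log\operatorname{vol}(V\mathbb B/4)\le D\log(2\sqrt D)-\log|\det V|.$$

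The same holds for $J$. The cost is thus at most $D\log(4D/\mu)+p\log(16/\mu)\le n\log(32/\mu)$. □

Now consider a frame of minimal, finite cost. Let $\pi,s,\bar s,\Sigma$ be given by Lemma 1 for the first term of (6), and let $\pi',s',\bar s',\Sigma'$ be given for the second.

**Lemma 3.** *At a frame of minimal cost,*

$$V^\top\bar s=Mu,\quad V'^\top\bar s'=Mu',\quad |u|,|u'|\le\tfrac14,\quad \langle\bar s,X\rangle=\langle\bar s',S\rangle=n,\quad \operatorname{tr}(\Sigma\Sigma')\ge\frac{p^2}D.$$

*Proof.* Optimality in $u$ gives $V^\top\bar s=M_1u$ for some $M_1\ge M$, with equality if $|u|<1/2$. Put $Q=\Sigma-M_1uu^\top$, and define $Q'$ in the same way.

Scaling $V$ and $\mu$ together gives $\operatorname{tr}Q=p$. Replacing $(V,V')$ by $(Ve^{tE},V'e^{-tE})$, for symmetric $E$, gives $Q=Q'$.

We have $M_1|u|=|V^\top\bar s|\le\operatorname{tr}\Sigma$. Hence

$$\operatorname{tr}\Sigma=p+M_1|u|^2\le p+\tfrac12\operatorname{tr}\Sigma.$$

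It follows that $\operatorname{tr}\Sigma\le2p$, $|u|\le1/4$ and $M_1=M$. The same holds for $u'$.

Differentiating the first identity in (4) gives $\langle\bar s,X+Vu\rangle=D+\operatorname{tr}\Sigma$. Therefore $\langle\bar s,X\rangle=D+\operatorname{tr}Q=n$, and likewise $\langle\bar s',S\rangle=n$.

Finally, the Cauchy–Schwarz inequality gives $(V^\top\bar s)(V^\top\bar s)^\top\preceq(\operatorname{tr}\Sigma)\Sigma\preceq M\Sigma$, so $Q\succeq0$. As $\Sigma,\Sigma'\succeq Q$, we obtain $\operatorname{tr}(\Sigma\Sigma')\ge\operatorname{tr}Q^2\ge p^2/D$. □

Define

$$\beta=\mu\langle\bar s,\bar s'\rangle=M^2\langle u,u'\rangle,\qquad \gamma=\max\{1,\ D(16\beta_-/M^2)^2\}.$$

We call the sub-function *flagged* if $\beta<p^2/(8D)$, and we call $\gamma$ its *score*. Since $|\beta|\le M^2/16=4p^2$,

$$1\le\gamma\le D,\qquad \beta_-\le4p^2\gamma^2/\sqrt D.\tag{8}$$

We use Grothendieck's inequality [19] in the following form. Let $s,s'$ be integrable maps into $\mathbb R^D$, and let $\hat s,\hat s'$ be measurable maps into $\mathbb B$. There are measurable $\chi,\chi'$, with values in $[-1,1]$, such that

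$$\iint\langle s,s'\rangle\langle\hat s,\hat s'\rangle\,d\pi\,d\pi'\le2\Big\langle\int\chi s\,d\pi,\int\chi's'\,d\pi'\Big\rangle.$$

This follows from the matrix version, whose constant is less than $2$, by approximating $\hat s,\hat s'$ with simple functions.

**Lemma 4.** *If a sub-function is flagged, one probe lowers the minimal cost at $(X,S)$ by at least $c_0\gamma$, whatever the oracle answers.*

*Proof.* **Case $\gamma=1$.** Take $\hat s=V^\top s/|V^\top s|$ and $\hat s'=V'^\top s'/|V'^\top s'|$. The double integral above equals $\operatorname{tr}(\Sigma\Sigma')/\mu\ge p^2/(D\mu)$. Put

$$Y_\pm=\int(1\pm\tfrac12\chi')s'\,d\pi'\in J^*,\qquad R_\pm=\int(1\mp\tfrac12\chi)s\,d\pi\in I^*.$$

The mean of the two numbers $\langle Y_\pm,R_\pm\rangle$ is at most $(\beta-p^2/(8D))/\mu<0$. Choose a pair $(Y,R)$ with $\langle Y,R\rangle<0$.

The first coordinate of $Y$ is positive. Otherwise $Y\in(J^0)^*$ would belong to $I^0$, and then $\langle Y,R\rangle\ge0$. So we can probe $Y$. By (2), item 3 of Lemma 1 applies either to $I$ with $v=Y$, or to $J$ with $v=a$. One barrier term decreases by $c_0$, and the other does not increase.

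**Case $\gamma>1$.** Put $\tau=\beta_-/(2n)$ and probe

$$Y=\mu\bar s'+\tau X=MVu'+\tau X,$$

whose first coordinate is at least $\tau>0$.

Suppose that $Y\in I^+$. Let $t=8\beta_-/M^2\le1/2$. Replace $u$ by $u+tu'$, and divide $V$ and $\mu$ by $1+t\tau/M$. This is again a frame. The first argument of $F_{I^+}$ becomes $(X+Vu+tY/M)/(1+t\tau/M)$. By (4), the cost changes by at most

$$\frac{nt\tau}M+Mt\langle u,u'\rangle+\frac{Mt^2}{32}=-\frac{2\beta_-^2}{M^3}.$$

Suppose instead that $\langle a,Y\rangle<0$. Scale $a$ so that $v=V^\top a$ is a unit vector. As $a\in I^*$, (7) gives $\langle a,X\rangle\ge1/2$, and so $M\langle v,u'\rangle<-\tau/2$. Replace $u'$ by $u'+tv$, with $t=\tau/(2M)\le1/8$. Since $V'v=\mu a\in J^+$, (4) shows that the cost changes by at most

$$-\frac{t\tau}2+\frac{Mt^2}2=-\frac{\tau^2}{8M}\le-\frac{\beta_-^2}{2M^3}.$$

In both cases the decrease is at least $\beta_-^2/(2M^3)=\gamma M/(512D)\ge c_0\gamma$. □

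## 5 An incremental method with a limited batch size

### 5.1 Master problem and algorithm

The variables of the master problem are a primal-dual point and one frame per sub-function, with costs $b_i$. For a parameter $\lambda>0$, put

$$\Lambda=\Big(\sum_ie^{b_i/D}\Big)^{D/n},\qquad \Lambda_0=\exp\Big(\frac1{mn}\sum_ib_i\Big)\le\Lambda,$$

$$\Pi=\frac\Delta\lambda+\frac12\log(\lambda\Lambda)+\frac12\log(\lambda\Lambda_0).$$

Then $\partial\Pi/\partial b_i=w_i/n$, where

$$\omega_i=\frac{e^{b_i/D}}{\sum_je^{b_j/D}},\qquad w_i=\frac12\Big(\omega_i+\frac1m\Big),\qquad \sum_iw_i=1.$$

Set $W_0=2^{-9}m^{-1/2}D^{-1/4}$ and $\Pi_{\max}=\log(2^{22}mD)$.

**Algorithm 1.** *(incremental method with batch size $k$)*

1. **Initialization:** Evaluate each $f^i$ at $0$, in $\lceil m/k\rceil$ iterations. Set $I_i=I^0$, $J_i=J^0$ and $\lambda=6m$.
2. **Master problem:** Find a minimizer of $\Pi$.
3. **Selection:** Let $W$ be the sum of $w_i\gamma_i$ over the flagged sub-functions.
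4. **Serious step:** If $W\le W_0$, stop and return $x$ when $\Delta\le\varepsilon$. When $\Delta>\varepsilon$, halve $\lambda$ and go to 2.
5. **Null step:** If $W>W_0$, probe as in Lemma 4 all flagged sub-functions, or any $k$ of them if there are more than $k$. Update their cones and go to 2.

After initialization, only null steps call the oracles.

### 5.2 Convergence analysis

#### 5.2.1 The master problem

**Proposition 1.** *Always $\Pi\ge\log(m/60)$. If $\Pi\le\Pi_{\max}$ at some point, then $\Pi$ has a minimizer. At any minimizer,*

$$\frac1{\mu_i}\le2\Lambda\ \text{ for all } i,\qquad \frac1{\mu_i}\ge\frac\Lambda{64}\ \text{ if }\omega_i\ge\frac1{4m},\tag{9}$$

$$\frac\Delta\lambda+\frac\lambda{n^2}\sum_i\frac{w_i^2\beta_i}{\mu_i}\le2.\tag{10}$$

*Proof.* Lemma 2 and the arithmetic-geometric mean inequality give $\Lambda_0\Delta\ge m/60$. Writing $\rho=\Delta/\lambda$, we have

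$$\Pi=\rho-\log\rho+\tfrac12\log(\Lambda\Delta)+\tfrac12\log(\Lambda_0\Delta).$$

This proves the lower bound. On the set $\{\Pi\le\Pi_{\max}\}$ it also shows that $\Delta$ and $\Lambda$ are bounded, and that $60\Lambda\Delta\le2^\ell$.

On that set, $x$ is bounded, $|g_i|\le1$, $r_i\ge-1$ and $c_i\le0$. The bound on $\Delta$ then bounds all $r_i$ and $c_i$. The matrices $V_i,V_i'$ are bounded by (7), because the cones are pointed. From $b_i\le n\log\Lambda$ and Lemma 2,

$$(\mu_i\Lambda)^{-\ell}\le60\sigma_i\Lambda\le2^\ell.$$

This is the first part of (9), and it keeps $\mu_i$ away from $0$. The sublevel set is therefore compact, and a minimizer exists by lower semicontinuity.

At a minimizer every frame has minimal cost, so $b_i\le n\log(32/\mu_i)$ by Lemma 2. If $\omega_i\ge1/(4m)$, then

$$b_i\ge n\log\Lambda-D\log(4m)\ge n\log(\Lambda/2).$$

The second part of (9) follows.

For (10), put $\tilde S_i=\lambda w_i\bar s_i/n$ and $\tilde X_i=\lambda w_i\bar s_i'/n$. The function $h^*$ is finite everywhere. Optimality in $(r,x)$ and in $(c,g)$ gives

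$$\tilde S_i=(-\tilde c_i,-\tilde g_i,1),\qquad \tilde\zeta:=-\sum_iA_i^\top\tilde g_i\in\partial h(x),$$

$$\tilde X_i=(1,A_i\tilde x,\tilde r_i),\qquad \tilde x\in\partial h^*(\zeta).$$

The bracket in (3) is therefore equal to

$$h(x)-h(\tilde x)-\langle\zeta,x-\tilde x\rangle\le\langle\tilde\zeta-\zeta,x-\tilde x\rangle=-\sum_i\langle X_i-\tilde X_i,S_i-\tilde S_i\rangle.$$

Expanding, and using Lemma 3, we obtain

$$\Delta+\sum_i\langle\tilde X_i,\tilde S_i\rangle\le\sum_i\big(\langle X_i,\tilde S_i\rangle+\langle\tilde X_i,S_i\rangle\big)=2\lambda,$$

which is (10). □

#### 5.2.2 Serious steps

**Proposition 2.** *Every master problem in Algorithm 1 has value at most $\Pi_{\max}$. At every serious step, $\Delta\le2\lambda$.*

*Proof.* For the first master problem, take $x\in\operatorname{argmin}h$, $r_i=3$, $g_i=0$ and $c_i=-3$. Then $\Delta=6m$ and $X_i+\mathbb B\subset I^0$.

We also have $S_i+\mathbb B/3\subset J^0$. Indeed, on $(J^0)^*$, with $r'=r+2\tau\ge|y|$,

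$$\langle S_i,(\tau,y,r)\rangle=\tau+r',\qquad |(\tau,y,r)|^2\le5\tau^2+2r'^2.$$

Lemma 2 with $\mu=1/3$ now provides frames with $\Lambda\le192$. Hence $\Pi\le1+\log(1152m)\le\Pi_{\max}$.

Null steps only enlarge the cones, so they cannot increase the value.

Consider a serious step. The flagged indices have total $\omega$-weight at most $2W_0\le1/4$. The indices with $\omega_i<1/(4m)$ have total $\omega$-weight at most $1/4$. The remaining indices thus have total $w$-weight at least $1/4$, and their $w_i^2$ sum to at least $1/(16m)$. By (8) and (9),

$$\sum_i\frac{w_i^2\beta_i}{\mu_i}\ \ge\ \frac1{16m}\cdot\frac{p^2}{8D}\cdot\frac\Lambda{64}-2\Lambda\cdot\frac{4p^2}{\sqrt D}W_0^2\ \ge\ \frac{\Lambda n^2}{2^{16}mD}.$$

Now (10) gives $\Delta\le2\lambda$ and $\lambda\Lambda\le2^{17}mD$. After $\lambda$ is halved, the same point has $\Pi\le4+\log(2^{16}mD)\le\Pi_{\max}$. □

#### 5.2.3 Null steps

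**Proposition 3.** *Each null step lowers the value of the master problem by at least*

$$\frac{c_0}{2n}\min\Big\{\frac k{2m},\ \max\Big\{W_0,\frac1{2m}\Big\}\Big\}.$$

*Proof.* Keep the primal-dual point, and use the frames provided by Lemma 4. Since $c_0\gamma_i\le D$, we have $1-e^{-c_0\gamma_i/D}\ge c_0\gamma_i/(2D)$. So $\Pi$ decreases by at least $c_0/(2n)$ times the sum of $w_i\gamma_i$ over the probed indices. Each term of this sum is at least $1/(2m)$. Either there are $k$ terms, or the sum equals $W>W_0$. □

*Proof of Theorem 1.* For each value of $\lambda$, the master value stays in an interval of length $\log(60\cdot2^{22}D)$. The decrease in Proposition 3 is at least an absolute constant times $\min\{k,k^*\}/(mn)$, and $n=O(d\log(2md))$. By Proposition 2, at most $1+\lceil\log_2(12m/\varepsilon)\rceil$ values of $\lambda$ are used. Multiplying these bounds proves the theorem. □

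## 6 The bound cannot be improved

We prove Theorem 2 with resisting oracles. Notation in this section is independent of Sections 3–5. We may assume $\delta\le1/4$. The dimension $d$ is large in terms of $c$ and $\delta$. Each $A_i$ selects its own block of $d$ coordinates.

### 6.1 The total number of evaluations

The first argument is the classical one of [20]. Let $h$ be the indicator of $[-1,1]^{md}$, and let $f^i(y)=\max_l\sigma_{il}y_l$ for unknown signs $\sigma_{il}$.

At a call to $f^i$, the oracle considers the coordinates whose signs are still free. It picks one of largest modulus and fixes its sign so that $\sigma_{il}y_l\ge0$. Signs fixed later cannot change the answer.

After fewer than $md$ calls some sign is still free, and it can be chosen to make the output error at least $1$. After rescaling the blocks to the unit ball, the error is at least $d^{-1/2}>\varepsilon$. Thus $\mathcal T\ge md/k$.

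It remains to prove $\mathcal T\ge md^{1-\delta}/k^*$ when $k=m$.

### 6.2 A family of routing problems

Set

$$\kappa=d^{\delta/4},\qquad \eta=\kappa/\sqrt d,\qquad \theta=2\kappa\eta,\qquad r=\lceil4(2c+3)/\del\rceil\big|_{\del=\delta},$$

that is, $r$ is the least integer not below $4(2c+3)/\delta$. Let $q\in[\kappa,2\kappa]$ be prime. Put $T_0=\min\{m,\lfloor\sqrt d/\kappa^4\rfloor\}$, let $L\ge0$ be the largest integer with $T_0q^{2L}\le m$, and put $T=T_0q^L$. Then

$$L\le2c/\delta,\qquad T\ge\frac m{3\kappa^3k^*}.$$

A *key* is a polynomial of degree less than $r$ over $\mathbb F_q$. There are $q^r\ge d^{2c+3}$ keys, and two distinct keys agree at fewer than $r$ points. A *path* is a sequence of keys $u=(u_0,\dots,u_T)$ with $u_0=0$. Step $t$ leads from $u_t$ to $u_{t+1}$.

We group the steps into nested intervals:

- a level-0 interval is one step;
- a level-1 interval consists of $T_0$ consecutive steps;
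- for $2\le j\le L+1$, a level-$j$ interval consists of $q$ consecutive intervals of level $j-1$, its *children*, which are numbered by $\mathbb F_q$.

The *address* of $u$ at step $t$ has one entry for each level $j\ge2$. If the level-$j$ interval containing $t$ starts at $s$, and $t$ lies in its child $l$, the entry is $u_s(l)$. The address depends only on $u_0,\dots,u_t$.

There is one sub-function for each pair in $\{0,\dots,T-1\}\times\mathbb F_q^L$. This uses $T_0q^{2L}\le m$ sub-functions. The others are zero, with their variables fixed at zero. At step $t$, a path *visits* the sub-function indexed by $t$ and its address.

Let $d_1=\lfloor d/5\rfloor$. Choose unit vectors $e(a)$ and $e(a,a')$ in $\mathbb R^{d_1}$, for all keys $a,a'$, whose pairwise inner products have modulus at most $\eta$. Random vectors have this property, because there are polynomially many pairs and each fails with probability at most $2e^{-\kappa^2/12}$.

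The variables of a sub-function are $(y,\xi)$, with $y=(y_0,y_1,y_2)\in\mathbb R^{1+2d_1}$ and $\xi\in\mathbb R^{d-1-2d_1}$. A path contributes

$$y=\phi(u_t,u_{t+1}):=(1,e(u_t),e(u_t,u_{t+1}))$$

to the sub-function it visits at step $t$, and $y=0$ to those it does not visit.

The function $h$ is the indicator of a polytope. It requires the collection of all $y$-variables to be a convex combination of path contributions, and every coordinate of every $\xi$ to lie in $[-2\sqrt d,2\sqrt d]$.

Define the linear forms

$$\ell_{a,a'}(y)=(1+4\theta)\langle e(a),y_1\rangle-4\theta y_0-\langle e(a,a'),y_2\rangle.$$

Since $3\eta\le\theta\le1/4$,

$$\ell_{a,a'}(\phi(v,v'))\ \begin{cases}=0&\text{if }(v,v')=(a,a'),\\ \in[\frac12,2]&\text{if }v=a,\ v'\ne a',\\ \in[-5\theta,-3\theta]&\text{if }v\ne a.\end{cases}\tag{11}$$

Let $\Phi_a=\max_{a'}\ell_{a,a'}$, and let $\bar\Phi(y)$ be the mean of the $d$ largest numbers $\Phi_a(y)$. This function is convex and polyhedral, and (11) gives $\bar\Phi(\phi(v,v'))\le-\theta$.

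We say that $y$ *exposes* the key $a$ if $\Phi_a(y)>\bar\Phi(y)$. Each $y$ exposes fewer than $d$ keys.

### 6.3 The resisting oracle

Fix a deterministic method that uses at most $Td'$ iterations, where $d'=\lfloor d/8\rfloor$. Divide its run into stages $t=0,\dots,T-1$ of $d'$ iterations each.

The oracle builds a secret path $u^*$. At the start of stage $t$ it has chosen $u_0^*,\dots,u_t^*$, and hence the sub-function $i_t$ visited at step $t$.

Every sub-function is the maximum of $0$ and a growing list of pieces. A call at $(y,\xi)$ during stage $t$ may add one piece, and is then answered with the current function. A repeated call receives its earlier answer. The rules are as follows.

- **Early call.** If the sub-function belongs to a step later than $t$, add the piece $(y',\xi')\mapsto\bar\Phi(y')+\eta\langle\hat\xi,\xi'\rangle$. Here $\hat\xi=\xi/|\xi|$, or $\hat\xi=0$ if $\xi=0$.
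- **Call to $i_t$.** Add the *mask* $(y',\xi')\mapsto\Phi_{u_t^*}(y')+\langle g,\xi'\rangle$. The unit vector $g$ is orthogonal to the previous mask vectors of $i_t$. It is also orthogonal to the $\xi$-parts of all calls to $i_t$ in this stage, including the present one.
- **Other calls** add nothing.

At the end of stage $t$ the oracle chooses $u^*_{t+1}$, and adds the *link* $\ell_{u_t^*,u_{t+1}^*}$ to $i_t$.

For $t+1<T$, it picks a key that is not exposed by any call made so far to a sub-function of step $t+1$. Such a key exists, because at most $d\cdot mTd'\le d^{2c+2}$ keys are exposed.

The last key $u_T^*$ is chosen after the method has produced its output $x$, which we may assume lies in $\operatorname{dom}h$. Represent the $y$-part of $x$ by a probability distribution on paths, and choose $u_T^*$ with

$$\Pr(u_T=u_T^*)\le\tfrac12.\tag{12}$$

**Lemma 5.** *The mask vectors can be chosen so that all answers are valid for the final sub-functions, and $f^{opt}=0$.*

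*Proof.* The sub-function $i_t$ is called at most $d'$ times in stage $t$. So each $g$ ranges over the unit sphere of a subspace of dimension at least $d/4$. Choose it uniformly at random.

The directions $\hat\xi$ of the early calls to $i_t$ are fixed before stage $t$. Conditionally on the past, $\mathbb Ee^{s\langle g,\hat\xi\rangle}\le e^{2s^2/d}$ for every real $s$. Consequently

$$\Pr(|\langle g,\hat\xi\rangle|>\eta)\le2e^{-\kappa^2/8},\qquad \Pr\Big(\Big|\Big\langle\sum g,\hat\xi\Big\rangle\Big|>\kappa\Big)\le2e^{-\kappa^2},$$

where the sum runs over the masks of $i_t$. There are only polynomially many such events, so some choice avoids them all. Fix that choice.

An answer stays valid if no later piece exceeds the reported value at the point of the call. There are three cases.

At an early call, the reported value is at least $\bar\Phi(y)+\eta|\xi|$. This bounds all pieces from later early calls. It also bounds the masks and the link, because $y$ does not expose the secret key of that step and $\langle g,\xi\rangle\le\eta|\xi|$.

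At a call to $i_t$ in stage $t$, the reported value is at least $\Phi_{u_t^*}(y)$. Later masks have exactly this value there, and the link is no larger.

After any other call, the sub-function receives no further piece.

Finally, consider the contributions of $u^*$, with $\xi=-2\sum g$ in each $i_t$ and $\xi=0$ elsewhere. This point is in $\operatorname{dom}h$. All pieces of unvisited sub-functions vanish there. In $i_t$, the link is $0$, each mask is at most $2-2=0$, and each early piece is at most $-\theta+2\eta\kappa=0$. Hence $f^{opt}=0$. □

### 6.4 Errors do not accumulate

It remains to show that a near-optimal point must identify $u_T^*$. Probabilities now refer to the distribution on paths used in (12).

Let $E_t$ be the event $u_t=u_t^*$, and let $v_t$ be the value of sub-function $i_t$ at the output $x$. For an interval $H$ of level $j$, consisting of steps $s,\dots,s'-1$, let $G_H$ be the event that the address entries of levels above $j$ agree with those of $u^*$. These entries are constant along $H$. Put

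$$\operatorname{lost}(H)=\Pr\big((G_H\cap E_s)\setminus E_{s'}\big),\qquad \operatorname{stray}(H)=\Pr(G_H\setminus E_s),\qquad v(H)=\sum_{t\in H}v_t.$$

**Lemma 6.** *Let $\alpha_0=10\theta$, and $\alpha_j=3T_0\alpha_0(3r)^{j-1}$ for $j\ge1$. Every interval $H$ of level $j$ satisfies*

$$\operatorname{lost}(H)\le\alpha_j\operatorname{stray}(H)+2\cdot3^j\,v(H).$$

*Proof.* At level 0, $G_H$ is the event that the path visits $i_t$. The link and (11) give

$$v_t\ge\tfrac12\operatorname{lost}(H)-5\theta\operatorname{stray}(H),$$

as required.

For $j\ge1$, let $H_0,H_1,\dots$ be the children of $H$, starting at $s=s_0,s_1,\dots$. At level 1 the children are the single steps. Put

$$z_l=\Pr\big((G_H\cap E_s)\setminus E_{s_l}\big),\qquad \delta_l=\Pr(G_{H_l}\setminus E_s).$$

Then $z_0=0$, and the value of $z_l$ at the endpoint $s'$ is $\operatorname{lost}(H)$.

Since $G_H\cap E_s\subset G_{H_l}\subset G_H$, we have

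$$z_{l+1}\le z_l+\operatorname{lost}(H_l),\qquad \operatorname{stray}(H_l)\le z_l+\delta_l.$$

The induction hypothesis therefore gives

$$z_{l+1}\le(1+\alpha_{j-1})z_l+\alpha_{j-1}\delta_l+2\cdot3^{j-1}v(H_l).$$

For large $d$, the number of children times $\alpha_{j-1}$ is at most $1$. Indeed, $T_0\alpha_0\le20/\kappa^2$, and $q\alpha_j\le120(3r)^L/\kappa$ for $1\le j\le L+1$, with $r$ and $L$ bounded independently of $d$. Iterating the recursion yields

$$\operatorname{lost}(H)\le3\alpha_{j-1}\sum_l\delta_l+2\cdot3^jv(H).$$

At level 1, $\sum_l\delta_l=T_0\operatorname{stray}(H)$. At higher levels, $\sum_l\delta_l\le r\operatorname{stray}(H)$, because a key $u_s\ne u_s^*$ agrees with $u_s^*$ at fewer than $r$ points. This completes the induction. □

*Proof of Theorem 2.* Apply Lemma 6 to the interval of all steps. Here $G_H$ is certain and $u_0=u_0^*$, so $\operatorname{stray}(H)=0$. By (12) and Lemma 5,

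$$f(x)-f^{opt}\ge v(H)\ge3^{-L-1}/4.$$

The sub-functions are $4$-Lipschitz, and each block of variables has norm at most $3d$. After normalization the error is at least $3^{-L-1}/(48d)$, which exceeds $d^{-2}$ for large $d$. Therefore

$$\mathcal T>Td'\ge\frac{md}{27\kappa^3k^*}\ge\frac{md^{1-\delta}}{k^*}.$$

Together with Section 6.1, this proves the theorem. □

## Concluding Remarks

In the range of Theorem 2, and for polynomially small $\varepsilon$, a deterministic decomposition method can skip all but $\lceil k^*\rceil$ sub-functions at each iteration and lose only a factor $d^{o(1)}$ in its worst-case number of iterations. With this batch size, Algorithm 1 also makes $md$ oracle calls in total, up to logarithmic factors, which Section 6.1 shows to be necessary.

Algorithm 1 establishes an oracle bound and is not a practical code. Its master problem involves high-dimensional integrals and is nonconvex as written. Its constants are large, and we give no bound on its arithmetic cost. It also differs from the proximal methods of [1], about which our upper bound says nothing.

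The lower bound uses determinism, since the mask vectors depend on earlier calls. It also uses the limit of one call per sub-function and iteration. Whether randomization raises the critical batch size, and how that size changes when $N\ll md$, are not settled here.
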